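\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.6em}{0.6em}\medskip}
\newcommand{\nl}[1]{\|#1\|_{\ell_1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\xd}{x^{\dagger}}

\begin{document}

\begin{center}
\Large\bf The iteration exponent of the half variation algorithm\\
for $\ell_1^2-\eta\ell_2^2$ regularization
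\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.}
Li and Ding proved that, under a source condition, $\ell_1^2-\eta\ell_2^2$
regularization with $\eta<1$ recovers a sparse solution of $Ax=y$ with error
$O(\delta)$, where $\delta$ is the noise level. They proposed the half variation
(HV) algorithm for the computation. We determine how many iterations this accuracy
costs. We assume their source condition with a uniform bound, $\|A\|\le1$, unit
step size, the starting point $0$ and a regularization parameter of order $\delta$.
For every $0\le\eta\le1$, the worst-case number of HV iterations is
$\delta^{-\theta_*+o(1)}$. The exponent is given by an extremal problem for
positive definite functions and satisfies $0.720<\theta_*<0.737$. In the same
setting, the worst case for iterative soft thresholding has the exact order
$\delta^{-2/3}$. Thus squaring the $\ell_1$-norm costs a power of the noise level.
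The lower bounds come from compact injective operators that depend on $\delta$ and
on the regularization parameter.
\end{quote}

\section{Introduction}\label{sec1}

Let $A:\ell_2\to Y$ be a bounded linear operator into a real Hilbert space. We want
to recover a sparse solution $\xd$ of
\begin{equation}\label{eq:problem}
 Ax=y
\end{equation}
from data with $\|y^\delta-y\|\le\delta$. All norms without a subscript are Hilbert
space norms. Li and Ding \cite{LD25} introduced the regularization
\begin{equation}\label{eq:tikh}
 \min_x\Big\{\frac12\|Ax-y^\delta\|^2+\alpha\nl{x}^2-\beta\|x\|^2\Big\},
 \qquad \beta=\eta\alpha .
\end{equation}
Suppose that $e_i$ lies in the range of $A^*$ for each $i$ in the support of $\xd$.
They showed that the minimizers then have error $O(\delta)$ if $\eta<1$ and
$\alpha\sim\delta$. To solve \eqref{eq:tikh} they proposed the half variation (HV)
algorithm. With the unit step size used in their experiments, it reads
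\begin{equation}\label{eq:HV}
 x^{k}=\mathbb H_\alpha\big(x^{k-1}+2\beta x^{k-1}-A^*(Ax^{k-1}-y^\delta)\big),
\end{equation}
where $\mathbb H_\alpha$ is the proximal operator of $\alpha\nl{\cdot}^2$. Its
natural competitor is the iterative soft thresholding algorithm (ISTA) of
\cite{DDD04},
\begin{equation}\label{eq:ISTA}
 x^{k}=\mathbb S_\lambda\big(x^{k-1}-A^*(Ax^{k-1}-y^\delta)\big),\qquad
 (\mathbb S_\lambda x)_i=\operatorname{sign}(x_i)\,(|x_i|-\lambda)_+ .
\end{equation}
We start both at $x^0=0$. Our question is whether the iterates, and not only the
minimizers, attain the error $O(\delta)$, and how soon.

\subsection{Some complexity results for thresholding algorithms}

For $\ell_1$ regularization the rate $O(\delta)$ goes back to Grasmair, Haltmeier
and Scherzer \cite{GHS08}. Beck and Teboulle \cite{BT09} bounded the objective gap
of ISTA by $O(1/k)$, which guarantees a gap $\delta^2$ after $O(\delta^{-2})$
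steps. Bredies and Lorenz \cite{BL08} proved linear convergence under finite basis
injectivity, and Bolte et al.\ \cite{BNPS17} derived it from error bounds in finite
dimensions. In both works the contraction factor depends on the operator and on the
regularization parameter. Daubechies, Fornasier and Loris \cite{DFL08} observed
that ISTA overshoots in the $\ell_1$-norm and then returns slowly, and they proposed
a projected method as a remedy. Jiao, Jin and Lu \cite{JJL17} obtained a logarithmic
number of steps by continuation in the threshold, under additional conditions on
the matrix.

Less is known about \eqref{eq:HV}. In \cite{LD25} it is shown that its limit points
are stationary, and the authors warn that it can be arbitrarily slow. The method
was extended to nonlinear equations in \cite{LD25b}. Yu and Huang \cite{YH26} gave
null space and restricted isometry conditions for the penalty, and reported
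experiments in which a splitting method outperforms HV. To our knowledge, neither
an upper nor a lower bound was known for the number of HV iterations needed to
reach the error $O(\delta)$.

Two of our ideas come from the theory of greedy approximation. Playing the decay of
the error against the sum of the step coefficients is the method of DeVore and
Temlyakov \cite{DT96}. Slow trajectories with a self-similar structure were
constructed for matching pursuit by Livshitz and Temlyakov \cite{LT03} and by
Klusowski and Siegel \cite{KS23}. There the dictionary can be fitted to each step
of the trajectory. Here the trajectory must be generated by one symmetric operator
and coordinatewise thresholding, which calls for a different construction.

\subsection{Contribution and organization}

We fix a sparse $\xd\ne0$ and consider all operators with $\|A\|\le1$ that satisfy
the source condition with a given bound $\Omega\ge2$ (Assumption \ref{ass}). The
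parameters $\alpha$ and $\lambda$ are of order $\delta$. Definition \ref{def:profile}
introduces a constant $\rho_*$ through an extremal problem, and we put
\[
 \theta_*=\frac{3+\rho_*}{3+3\rho_*},\qquad 0.720<\theta_*<0.737 .
\]
For small $\delta$ and every $0\le\eta\le1$ we prove the following.

\textbullet\ If $\theta>\theta_*$, all HV iterates with $k\ge\delta^{-\theta}$ have
error $O(\delta)$ (Theorem \ref{thm:upper}). This includes $\eta=1$, which the rate
in \cite{LD25} does not cover.

\textbullet\ The exponent cannot be improved. If $0<\theta<\theta_*$, the class
contains a compact injective operator, depending on $\delta$ and $\alpha$, for which
all HV iterates with $k\le\delta^{-\theta}$ have error at least $\delta^{1-\theta}$,
even with exact data (Theorem \ref{thm:lower}).

\textbullet\ ISTA reaches the error $O(\delta)$ in $O(\delta^{-2/3})$ steps on the
whole class, and this order is sharp (Theorem \ref{thm:ista} and Proposition
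\ref{prop:ista}).

The exponent $2/3$ has a simple explanation. Under the source condition, Landweber
iteration has error $O(k^{-1/2})$ for exact data \cite{EHN96}. Thresholding removes
an amount of order $\delta$ per step, and $k^{-1/2}\sim k\delta$ when
$k\sim\delta^{-2/3}$. The threshold of HV is $2\alpha\nl{x^k}$, which is much larger
than $\delta$ while the iterate is spread over many coordinates. A large threshold
can move error into directions that $A$ hardly sees, and the smaller thresholds that
follow need a long time to remove it. The constant $\rho_*$ measures this effect.

Section \ref{sec2} collects facts on proximal operators and studies the extremal
problem. Section \ref{sec3} proves the upper bounds, and Section \ref{sec4}
constructs the examples.

\section{Preliminaries}\label{sec2}

We use the source condition of \cite{LD25} in a quantitative form.

\begin{assumption}\label{ass}
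The solution $\xd\neq0$ of \eqref{eq:problem} has finite support $\I$, and
$\|A\|\le1$. For each $i\in\I$ there is $\omega_i\in Y$ with $e_i=A^*\omega_i$ and
$\|\omega_i\|\le\Omega$.
\end{assumption}

Put $M=\nl{\xd}$. The assumption gives $\xd=A^*\omega$ with $\|\omega\|\le\Omega M$.
Conversely, by the Riesz representation theorem, the elements $\omega_i$ exist
whenever $\|x_\I\|\le\Omega\|Ax\|$ for all $x$.

We write $\prox_F(a)$ for the minimizer of $\frac12\|x-a\|^2+F(x)$. The optimality
condition shows that $x=\mathbb H_\alpha(a)$ satisfies
\begin{equation}\label{eq:threshold}
 x=\mathbb S_\lambda(a),\qquad \lambda=2\alpha\nl{x}.
\end{equation}
The next two lemmas are standard. The second is a discrete form of the smoothing
estimate of Brezis \cite{B73}.

\begin{lemma}\label{lem:compare}
\textbf{(Comparison)} Let $F\le G$ be continuous convex functions on a Hilbert
space, $x=\prox_F(a)$ and $x'=\prox_G(a')$. Then
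$\|x-x'\|^2\le\|a-a'\|^2+2(G-F)(x)$.
\end{lemma}

\begin{proof}
Add $\ip{a-x}{x'-x}\le F(x')-F(x)$ and $\ip{a'-x'}{x-x'}\le G(x)-G(x')$. This gives
$\|x-x'\|^2\le\ip{a-a'}{x-x'}+(G-F)(x)$. Now apply Young's inequality.
\end{proof}

\begin{lemma}\label{lem:speed}
\textbf{(Step length)} Let $\T=\prox_F\circ\,W$, with $F$ continuous and convex and
$W$ self-adjoint, $0\le W\le I$. Then $\T$ is nonexpansive, the step lengths along
each orbit are nonincreasing, and for $m\ge1$
\[
 \|\T^{m-1}x-\T^mx\|\le\|x'-\T x'\|+\sqrt{2/m}\,\|x-x'\| .
\]
\end{lemma}

\begin{proof}
Both factors of $\T$ are firmly nonexpansive, so
\[
 \|\T x-\T x'\|^2\le\|x-x'\|^2-\tfrac12\|(x-\T x)-(x'-\T x')\|^2 .
\]
This proves the first two claims. Summing along the two orbits, we find one of the
first $m$ steps at which their increments differ by at most $\sqrt{2/m}\,\|x-x'\|$.
Monotonicity of the step lengths gives the estimate.
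\end{proof}

We now define the exponent. Positive definite functions are real, even and
continuous. By Bochner's theorem they have the form
$c(t)=\int\cos(\xi t)\,d\pi_c(\xi)$, with a finite symmetric spectral measure
$\pi_c\ge0$. For such a function with $c\in C^2$, $c(0)=1$ and $c''(0)<0$, put
\[
 \phi_c(t)=e^t\Big(c(t)-\frac{c'(t)}{c''(0)}\Big).
\]

\begin{definition}\label{def:profile}
A profile of order $\rho\in(0,1)$ is a positive definite $c\in C^2(\R)$ with
$c(0)=1$, $c''(0)=-\rho$ and
\[
 |\phi_c(t)|\le1,\qquad e^t|c(t)|\le\frac{\rho}{1-\rho}\qquad\text{for all }t\ge0 .
\]
We let $\rho_*$ be the infimum of the orders of all profiles, and
$\theta_*=(3+\rho_*)/(3+3\rho_*)$.
\end{definition}

\begin{lemma}\label{lem:bracket}
\textbf{(Numerical bounds)} We have $0.654\le\rho_*\le0.723$, and hence
$0.720<\theta_*<0.737$.
\end{lemma}

\begin{proof}
Let $c$ be a profile of order $\rho$. The curve $t\mapsto e^{{\rm i}\xi t}$ moves on
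the unit sphere of $L^2(\pi_c)$ with speed $\sqrt\rho$. Hence
$c(t)\ge\cos(\sqrt\rho\,t)$ for $0\le\sqrt\rho\,t\le\pi$. If $\rho\le0.654$, then
\[
 e^{1.1}c(1.1)\ge e^{1.1}\cos0.89>1.8908>\frac{0.654}{0.346}\ge\frac\rho{1-\rho},
\]
which is a contradiction.

Next let $c(t)=\cosh(\rho t)^{-1/\rho}$, so that $c''(0)=-\rho$. This function is
positive definite, because $c(t-t')$ is a positive multiple of
\[
 \int_0^\infty \exp(t-re^{2\rho t})\exp(t'-re^{2\rho t'})\,r^{1/\rho-1}\,dr .
\]
With $v=\tanh(\rho t)$ we have $e^tc(t)=(1+v)^{1/\rho}$ and
$\phi_c(t)=(1-v/\rho)(1+v)^{1/\rho}$. For $v\in[0,1]$ the last expression decreases
from $1$ to $-2^{1/\rho}(1-\rho)/\rho$. Thus $c$ is a profile if
$2^{1/\rho}\le\rho/(1-\rho)$. For $\rho=0.723$ we have
$2^{1/\rho}<2.61<\rho/(1-\rho)$.
\end{proof}

The examples require a smooth function with compact support and a strict
inequality.

\begin{lemma}\label{lem:smooth}
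\textbf{(Smoothing)} For every $\zeta>0$ there is a positive definite
$c\in C_c^\infty(\R)$ with $c(0)=1$, $|c''(0)+\rho_*|<\zeta$ and $|\phi_c(t)|<1$ for
all real $t\ne0$.
\end{lemma}

\begin{proof}
Take a profile $f$ whose order $\rho\in[0.65,0.75]$ is close to $\rho_*$. The
function $\psi(t)=e^tf(t)$ satisfies $|\psi(t)|\le\min\{e^t,3\}$ for $t\ge0$. For
small $\epsilon>0$ let
\[
 \tilde c(t)=f(v)\,e^{-\rho\epsilon t^2/2},\qquad v=(1+\epsilon)t .
\]
Then $\tilde c$ is positive definite, $\tilde c''(0)=-\rho D$ with
$D=1+3\epsilon+\epsilon^2$, and
\[
 \phi_{\tilde c}(t)=e^{-\epsilon(t+\rho t^2/2)}\,
 \frac{(1+\epsilon)\phi_f(v)+\epsilon(2+\epsilon-t)\psi(v)}{D}.
\]
We claim that $|2+\epsilon-t|\,|\psi(v)|\le2+\epsilon+D(t+t^2/4)$ for $t\ge0$. The
function $(2+\epsilon-t)e^{(1+\epsilon)t}$ has value $2+\epsilon$ and slope $D$ at
$0$, and its second derivative is at most $1/2$ on $[0,2+\epsilon]$ if $\epsilon$ is
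small. This proves the claim on that interval. For larger $t$ it follows from
$3(t-2)\le2+t+t^2/4$. Consequently
\begin{equation}\label{eq:strict}
 |\phi_{\tilde c}(t)|\le e^{-\epsilon(t+\rho t^2/2)}\big(1+\epsilon(t+t^2/4)\big)
 \le e^{-\epsilon t^2/20},\qquad t\ge0 .
\end{equation}

Fix $\epsilon$, and fix a nonnegative positive definite $\chi\in C_c^\infty$ with
$\chi(0)=1$. Multiply $\tilde c$ by $\chi(t/n)$, convolve with the probability
density proportional to $\chi(nt)$, and normalize the value at $0$ to be $1$. The
result $c_n\in C_c^\infty$ is positive definite. Since $\tilde c,\tilde c',\tilde c''$
are continuous with Gaussian decay, $e^{|t|}(c_n-\tilde c)^{(l)}\to0$ uniformly for
$l\le2$. So $\phi_{c_n}\to\phi_{\tilde c}$ uniformly. For $t<0$ we always have
$|\phi_{c_n}(t)|\le e^t(1+|t|)<1$. In view of \eqref{eq:strict}, it suffices to show
that $\phi_{c_n}\le\phi_{\tilde c}+o(1)t^2$ on $[0,1]$.

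For a positive definite $g\in C^2$ and $t\ge0$ put
\[
 D_g(t)=g'(t)-g''(0)t=\int\xi(\xi t-\sin\xi t)\,d\pi_g(\xi).
\]
The integrand is nonnegative. If $g(0)=1$, then
$e^{-t}\phi_g=g-t+D_g/|g''(0)|$. With \eqref{eq:strict} this gives
$D_{\tilde c}=O(t^2)$ on $[0,1]$. Multiplication by $\chi(t/n)$ changes $D_{\tilde c}$
by $O(t^3/n^2)$. The convolution multiplies the spectral measure by a function with
values in $[0,1]$, so it does not increase $D_g$. Hence
$D_{c_n}\le D_{\tilde c}+o(1)t^2$. Since also $|c_n-\tilde c|\le o(1)t^2$, the
required bound follows.
\end{proof}

\section{Upper bounds for the number of iterations}\label{sec3}

\subsection{A growth estimate for sequences}

The following lemma is the place where $\rho_*$ enters the upper bound.

\begin{lemma}\label{lem:growth}
Let $0<\rho<\rho_*$ and $\kappa=\rho/(1-\rho)$. There are $\epsilon,C>0$ with the
following property. Let $z_{-1}=0,z_0,\dots,z_n$ be vectors in a Hilbert space, and
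let $q_0,\dots,q_n>0$ satisfy
\begin{align}
 |\ip{z_{j-1}-z_j}{z_k}|&\le q_jq_k &&(0\le j,k\le n),\label{eq:a}\\
 \ip{z_{k-1}-z_k}{z_k}&\ge(1-\epsilon)q_k^2 &&(1\le k\le n).\label{eq:b}
\end{align}
Then the sums $t_k=q_0+\dots+q_k$ satisfy
$\sum_{k=1}^nq_k^2t_k^{2\kappa}\le Cq_0^{2\kappa+2}$.
\end{lemma}

\begin{proof}
Suppose not. Then for each $\epsilon\in(0,1/2)$ there are sequences for which the
quotient of the sum and $q_0^{2\kappa+2}$ is arbitrarily large. Replace $q_0$ by
$q_0/\epsilon$, which preserves the hypotheses, and rescale. We may thus assume that
$q_0=1$, $\|z_0\|\le\epsilon$ and $\sum_{k=1}^nq_k^2t_k^{2\kappa}\ge1/\epsilon$.

Put $p_j=(z_{j-1}-z_j)/q_j$ and $N(z)=\max_{0\le j\le n}|\ip{p_j}{z}|$. This is a
norm on the span of $z_0,\dots,z_n$. Inside that span, continue the sequences by
$z_k=\prox_{N^2/2}(z_{k-1})$ and $q_k=N(z_k)$ for $k>n$. These vectors are nonzero,
and $p_k=(z_{k-1}-z_k)/q_k\in\partial N(z_k)$. Hence \eqref{eq:b} holds for all
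$k\ge1$, and
\[
 |\ip{p_k}{z}|\le N(z),\qquad N(z_k)\le q_k\qquad(k\ge0).
\]
By \eqref{eq:b}, $\|z_{k-1}\|^2-\|z_k\|^2\ge q_k^2$. Therefore $q_k\le\epsilon$ and
$t_k\le(1+\epsilon)t_{k-1}$ for $k\ge1$. Since the span is finite-dimensional, $z_k$
and $q_k$ tend to zero geometrically.

Let $z(t)$ be the piecewise linear curve with $z(0)=0$ and $z(t_k)=z_k$, extended by
zero beyond $\lim t_k$. Its derivatives are the vectors $-p_k$. Define
\[
 F(s)=\int_0^\infty\ip{z(st)}{z(t)}\,t^{2\kappa-1}\,dt\quad(s\ge0),\qquad
 \Sigma=\sum_{k\ge1}q_k^2t_k^{2\kappa}\in[1/\epsilon,\infty).
\]
Then $F(0)=0$. The function $u\mapsto e^{\kappa u}F(e^u)$ is the autocorrelation of
$u\mapsto e^{\kappa u}z(e^u)$, so it is positive definite. The Lipschitz constant of
$F$ is at most
\[
 \int_0^\infty N(z(t))\,t^{2\kappa}dt
 \le1+\sum_{k\ge1}t_k^{2\kappa}q_k\frac{q_{k-1}+q_k}2
 \le(1+\epsilon)^{2\kappa}(\Sigma+2).
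\]
On $(t_{k-1},t_k)$, $k\ge1$, we have
$-\ip{z'}{z}\ge\ip{p_k}{z_k}\ge(1-\epsilon)q_k$. Integration by parts gives
\[
 \kappa F(1)=-\int_0^\infty\ip{z'}{z}\,t^{2\kappa}dt
 \ge(1-\epsilon)(1+\epsilon)^{-2\kappa}\Sigma-1 .
\]
As $\epsilon\to0$, a subsequence of $F/F(1)$ therefore converges locally uniformly to
a $\kappa$-Lipschitz function $f$ with $f(0)=0$ and $f(1)=1$. Moreover,
$c(t)=e^{-\rho t}f(e^{-(1-\rho)t})$ is positive definite.

Let $g(t)=(1+\kappa)e^{-\rho t}-\kappa e^{-t}=1-\rho t^2/2+O(t^3)$. The Lipschitz
bound at the point $1$ gives $g(-t)\le c(-t)=c(t)\le g(t)$ for $t\ge0$. So $\pi_c$
has second moment $\rho$, that is, $c\in C^2$ and $c''(0)=-\rho$. Finally,
$\phi_c(t)=-f'(e^{-(1-\rho)t})/\kappa$, and $|f(s)|\le\kappa s$ gives
$e^t|c(t)|\le\kappa$. Thus $c$ is a profile of order $\rho<\rho_*$, a contradiction.
\end{proof}

\subsection{Convergence rate of the iterates}\label{sec3.2}

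In this subsection Assumption \ref{ass} holds, $0\le\beta\le\alpha$, and
$\|y^\delta-y\|\le c_0\alpha$ for a fixed $c_0\ge1$. We fix $0<\rho<\rho_*$ and put
\[
 \kappa=\frac{\rho}{1-\rho},\qquad \tau=\alpha^{-1/(4\kappa+2)} .
\]
Note that $\tau\sqrt\alpha\to0$ as $\alpha\to0$. Constants depend only on $\xd$,
$\Omega$, $c_0$ and $\rho$, and $\alpha$ is small in terms of these.

Let $h^k=x^k-\xd$, $W=I-A^*A$ and $\lambda_k=2\alpha\nl{x^k}$. By
\eqref{eq:threshold}, the HV iteration reads
\begin{equation}\label{eq:rec}
 h^k=Wh^{k-1}-\lambda_kp^k+r^k,\qquad r^k=2\beta x^{k-1}+A^*(y^\delta-y),
\end{equation}
where $\|p^k\|_{\ell_\infty}\le1$ and $\ip{p^k}{x^k}=\nl{x^k}$. Equivalently,
\begin{equation}\label{eq:implicit}
 W(h^{k-1}-h^k)=A^*Ah^k+\lambda_kp^k-r^k .
\end{equation}
The map $\mathbb H_\alpha$ is nonexpansive and
$\|\mathbb H_\alpha(\xd)-\xd\|\le C\alpha$. Hence
$\|h^k\|\le(1+2\alpha)\|h^{k-1}\|+C\alpha$, and so
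\begin{equation}\label{eq:apriori}
 \|h^k\|\le C,\qquad \|r^k\|\le C\alpha\qquad(k\le1/\alpha).
\end{equation}
We first treat the initial phase, in which $\nl{x^k}$ may be large.

\begin{lemma}\label{lem:phase1}
\textbf{(Initial phase)} There is an index $n\le C\tau/\sqrt\alpha$ such that
\[
 \sum_{k=0}^n\big(\|Ah^k\|+\sqrt\alpha\,\nl{x^k}\big)\le C\tau,\qquad
 \|h^n\|^2\le C\tau\sqrt\alpha .
\]
\end{lemma}

\begin{proof}
Put $z_{-1}=0$, $z_k=W^{1/2}h^k$ and $Q_k=(\|Ah^k\|^2+2\alpha\nl{x^k}^2)^{1/2}$. By
\eqref{eq:implicit} and \eqref{eq:apriori}, there is a constant $b>0$ such that, for
$1\le j\le1/\alpha$ and $0\le k\le1/\alpha$,
\begin{align*}
 |\ip{z_{j-1}-z_j}{z_k}|
 &\le\|Ah^j\|\|Ah^k\|+2\alpha\nl{x^j}\big(\nl{x^k}+M\big)+C\alpha\\
 &\le(Q_j+b\sqrt\alpha)(Q_k+b\sqrt\alpha),\\
 \ip{z_{j-1}-z_j}{z_j}&\ge Q_j^2-b\sqrt\alpha\,Q_j-b^2\alpha .
\end{align*}
Since $W\xd=A^*(I-AA^*)\omega$, we also have $|\ip{z_0}{z_k}|\le\|\omega\|Q_k$. Thus
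\eqref{eq:a} holds up to the index $1/\alpha$ with $q_0=Q_0+b+\|\omega\|$ and
$q_k=Q_k+b\sqrt\alpha$ for $k\ge1$. With $\epsilon$ from Lemma \ref{lem:growth},
\eqref{eq:b} holds whenever $q_k\ge3b\sqrt\alpha/\epsilon$.

Let $n\ge1$ be the first index, possibly infinite, with
$q_n<3b\sqrt\alpha/\epsilon$. For $l<n$ with $l\le1/\alpha$, Lemma \ref{lem:growth}
gives
\[
 t_l^{2\kappa+1}\le q_0^{2\kappa+1}+(2\kappa+1)\sum_{k=1}^lq_kt_k^{2\kappa}
 \le C+\frac{C}{\sqrt\alpha}\sum_{k=1}^lq_k^2t_k^{2\kappa}\le\frac C{\sqrt\alpha}.
\]
Hence $t_l\le C\tau$ and $l\le C\tau/\sqrt\alpha=o(1/\alpha)$. It follows that
$n\le C\tau/\sqrt\alpha$ and $t_n\le C\tau$. Summing \eqref{eq:a} over $j$ yields
$\|z_n\|^2\le t_nq_n$. Therefore
$\|h^n\|^2=\|z_n\|^2+\|Ah^n\|^2\le C\tau\sqrt\alpha$.
\end{proof}

\begin{lemma}\label{lem:descent}
\textbf{(Descent)} There are $C_1,C_2$, independent of $\rho$, such that
$\|h^{k-1}\|\le M/4$ implies
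\begin{gather}
 \|h^k\|^2+\|Ah^{k-1}\|^2+3\alpha M\nl{h^k}\le\|h^{k-1}\|^2+C_1\alpha^2,
 \label{eq:descent}\\
 \|h^k\|\le\max\{\|h^{k-1}\|-\alpha M/2,\ C_2\alpha\}.\label{eq:linear}
\end{gather}
\end{lemma}

\begin{proof}
The source condition gives
$\nl{x^k}-M\ge\nl{h^k}-2\nl{h^k_\I}\ge\nl{h^k}-C\|Ah^k\|$. Hence
\[
 \lambda_k\ip{p^k}{h^k}\ge\lambda_k\big(\nl{x^k}-M\big)
 \ge2\alpha M\big(\nl{x^k}-M\big)\ge2\alpha M\nl{h^k}-C\alpha\|Ah^k\| .
\]
Since $r^k=2\beta h^{k-1}+A^*(2\beta\omega+y^\delta-y)$, we have
$\ip{r^k}{h^k}\le\frac12\alpha M\nl{h^k}+C\alpha\|Ah^k\|$. As $W\ge0$,
\eqref{eq:implicit} now yields
\begin{align*}
 \ip{Wh^{k-1}}{h^{k-1}}-\ip{Wh^k}{h^k}&\ge2\ip{W(h^{k-1}-h^k)}{h^k}\\
 &\ge\|Ah^k\|^2+3\alpha M\nl{h^k}-C_1\alpha^2 .
\end{align*}
This is \eqref{eq:descent}. Let $C_2=M+C_1/M$. If $\|h^k\|\ge C_2\alpha$, then
\eqref{eq:descent} gives
$\|h^{k-1}\|^2\ge\|h^k\|^2+2\alpha M\|h^k\|\ge(\|h^k\|+\alpha M/2)^2$.
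\end{proof}

Let $n$ be the index from Lemma \ref{lem:phase1}. By \eqref{eq:linear} and induction,
Lemma \ref{lem:descent} applies to every $k>n$. Summing \eqref{eq:descent}, we get
\begin{equation}\label{eq:sum}
 \sum_{n<k\le1/\alpha}\big(\|Ah^k\|^2+\alpha\nl{h^k}\big)\le C\tau\sqrt\alpha .
\end{equation}
Together with Lemma \ref{lem:phase1}, this bounds the accumulated threshold:
\begin{equation}\label{eq:Lambda}
 \Lambda_k:=\sum_{j=1}^k\lambda_j\le2\alpha M(k-n)_++C\tau\sqrt\alpha
 \qquad(k\le1/\alpha).
\end{equation}

\begin{theorem}\label{thm:upper}
\textbf{(Upper bound for HV)} Let Assumption \ref{ass} hold, and let
$\|y^\delta-y\|\le\delta$, $\delta/c_0\le\alpha\le c_0\delta$ and
$0\le\beta\le\alpha$. There is $C_*=C_*(\xd,\Omega,c_0)$ such that, for every
$\theta>\theta_*$ and all $\delta\le\delta_0(\xd,\Omega,c_0,\theta)$, the iterates
\eqref{eq:HV} with $x^0=0$ satisfy
\[
 \|x^k-\xd\|\le\nl{x^k-\xd}\le C_*\delta\qquad\text{for all }k\ge\delta^{-\theta}.
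\]
\end{theorem}

\begin{proof}
Choose $\rho<\rho_*$ with $(3+\rho)/(3+3\rho)<\theta$, and let
\[
 m=\big\lceil(\tau/\alpha)^{2/3}\big\rceil
  =\big\lceil\alpha^{-(3+\rho)/(3+3\rho)}\big\rceil .
\]
Since $\tau\sqrt\alpha\to0$, we have $n\le m$ and $2m\le1/\alpha$. Put
$G_k=\omega+\sum_{j=0}^{k-1}Ah^j$. Summing \eqref{eq:rec} gives
\[
 h^k=-A^*G_k-\sum_{j=1}^k\lambda_jp^j+\sum_{j=1}^kr^j .
\]
Take the inner product with $h^k$ and use $G_{k+1}=G_k+Ah^k$. For $k\le2m$ we obtain
\begin{equation}\label{eq:lyap}
 \|h^k\|^2\le\tfrac12\big(\|G_k\|^2-\|G_{k+1}\|^2+\|Ah^k\|^2\big)
 +\Lambda_k\nl{h^k}+C\alpha m\|h^k\| .
\end{equation}
Let $S=\sum_{k=n+1}^{n+m}\|h^k\|^2$. Multiplying \eqref{eq:descent} by $k-n$ and
summing gives
\begin{equation}\label{eq:weighted}
 3\alpha M\sum_{k=n+1}^{n+m}(k-n)\nl{h^k}\le S+C .
\end{equation}
Lemma \ref{lem:phase1} gives $\|G_{n+1}\|\le C\tau$. We sum \eqref{eq:lyap} over
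$n<k\le n+m$ and insert \eqref{eq:sum}, \eqref{eq:Lambda} and \eqref{eq:weighted}.
The result is
\begin{equation}\label{eq:S}
 S\le C\tau^2+\tfrac23S+C\alpha m^{3/2}S^{1/2}.
\end{equation}
Since $\alpha m^{3/2}\le C\tau$, we conclude that $S\le C\tau^2$. Hence
$\|h^k\|\le C\tau/\sqrt m\le C\alpha m$ for some $k\in(n,n+m]$. By
\eqref{eq:linear}, $\|h^k\|\le C_2\alpha$ for all $k\ge Cm$. From the next step on,
\eqref{eq:descent} gives $3M\nl{h^k}\le(C_1+C_2^2)\alpha$. Finally,
$Cm+2\le\delta^{-\theta}$ for small $\delta$.
\end{proof}

With a constant threshold there is no initial phase.

\begin{theorem}\label{thm:ista}
\textbf{(Upper bound for ISTA)} Let Assumption \ref{ass} hold, and let
$\|y^\delta-y\|\le\delta$ and $\delta/c_0\le\lambda\le c_0\delta$. There is
$C=C(\xd,\Omega,c_0)$ such that, for $\delta\le1/C$, the iterates \eqref{eq:ISTA}
with $x^0=0$ satisfy $\nl{x^k-\xd}\le C\delta$ for all $k\ge C\delta^{-2/3}$.
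\end{theorem}

\begin{proof}
Define $\alpha$ by $\lambda=2\alpha M$. Then \eqref{eq:rec} holds with $\beta=0$ and
$\lambda_k=2\alpha M$. The proof of Lemma \ref{lem:descent} applies, and since
$\beta=0$ it needs no bound on $\|h^{k-1}\|$. Take $n=0$ and
$m=\lceil\alpha^{-2/3}\rceil$. Now $\Lambda_k=2\alpha Mk$, $\|G_1\|\le C$ and
$\sum_{k\le m}\|Ah^k\|^2\le C$. So \eqref{eq:lyap} and \eqref{eq:weighted} give
\eqref{eq:S} with $\tau=1$, and the proof ends as before.
\end{proof}

\section{Lower bounds via a self-similar model}\label{sec4}

We begin with the easy case of ISTA. Its slowly decaying coordinate will appear
again in the example for HV.

\begin{proposition}\label{prop:ista}
\textbf{(Lower bound for ISTA)} Let $\xd\ne0$ be sparse. There is $c_1>0$ such that,
for every small $\lambda>0$, some compact injective $A$ satisfies Assumption
\ref{ass} with $\Omega=2$ and has the following property. With exact data and
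$x^0=0$, the iterates \eqref{eq:ISTA} satisfy $\|x^k-\xd\|\ge c_1\lambda^{1/3}$ for
all $k\le c_1\lambda^{-2/3}$.
\end{proposition}

\begin{proof}
Let $e_*$ be a coordinate vector with index outside $\I$, and let $T$ be large. On
the span of $\xd$ and $e_*$ let $A$ be the positive operator with
\[
 \big\|A\big(s\,\xd/\|\xd\|+\xi e_*\big)\big\|^2
 =\tfrac14s^2+\tfrac14(s+T^{-1/2}\xi)^2 .
\]
On the orthogonal complement of $\xd$ in $\R^\I$ let $A=I$. On the other coordinates
take a compact injective contraction. Then $\|A\|\le1$ and $\|x_\I\|\le2\|Ax\|$.

In the plane, $A^*A$ has an eigenvalue $(1+o(1))/(8T)$, whose unit eigenvector has
$|s|=(1+o(1))/(2\sqrt T)$. So $W=I-A^*A$ satisfies $\|W^k\xd\|\ge T^{-1/2}/C$ for
$k\le T$. The iterates have at most $|\I|+1$ nonzero coordinates before
thresholding, and hence $\|x^k-\xd+W^k\xd\|\le Ck\lambda$. Take for $T$ a small
multiple of $\lambda^{-2/3}$.
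\end{proof}

\subsection{A chain of null vectors}

On vectors that are constant on large blocks of coordinates, $\alpha\nl{x}^2$ is the
square of a weighted $\ell_1$-norm. The weights can be chosen through the sizes of
the blocks. We therefore first study a homogeneous model with weights. Its iterates
will travel along a chain of null vectors whose weights decrease geometrically.

Fix $\zeta>0$ and a function $c$ from Lemma \ref{lem:smooth}, with support in
$[-R,R]$. Put $\rho=-c''(0)$ and $\phi=\phi_c$. Since $\phi(0)=1$ and
$\phi''(0)=-1-\rho$, there is $t_0\in(0,1)$ with $\phi>0$ and $\phi''<0$ on
$[-t_0,t_0]$. Let $\mu>0$ be a small mesh size. In this and the next subsection,
$O(\cdot)$ and $o(1)$ refer to $\mu\to0$, depend only on $c$, and are uniform in all
indices. For vectors they refer to the norm.

Let $V$ be a Hilbert space spanned by unit vectors $b_0,b_1,\dots$ with
$\ip{b_i}{b_j}=c((i-j)\mu)$. Put
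\[
 H=\ell_2\oplus V,\qquad a_i=(\mu^3e_i,b_i),\qquad
 H_l=\operatorname{span}\{(e_i,0),(0,b_i):0\le i\le l\}.
\]
The Gram matrix of the $b_i$ is banded. So every $h\in H$ has a unique
representation $h=\sum_iu_ia_i+v$ with $u\in\ell_2$ and $v\in V$, and
$h\mapsto(u,v)$ is an isomorphism. Define $A_0h=\sigma v$, where $\sigma\in(0,1)$ is
so small that $\|A_0\|\le1/2$. Further define
\begin{gather*}
 m=\lceil\sigma^{-4}\mu^{-2}\rceil,\qquad w_i=\mu^2m^{-1/2}e^{-i\mu},\qquad
 N(h)=\sum_iw_i|u_i|,\\
 \Phi(h)=\tfrac12\|A_0h\|^2+\tfrac12N(h)^2,\qquad W_0=I-A_0^*A_0,\qquad
 \T=\prox_{N^2/2}\circ\,W_0 .
\end{gather*}
Note that $W_0a_i=a_i$ and $\|W_0^{-1}\|\le2$. If $P_V$ is the orthogonal projection
onto $V$, then
\begin{gather}
 g\in\partial\Phi(h)\iff P_Vg=\sigma^2v\ \text{ and }\
 \ip g{a_i}\in N(h)\,w_i\,\partial|\cdot|(u_i)\ \text{ for all }i,\label{eq:sub}\\
 h=\prox_{N^2/2}(W_0h'+f)\iff W_0(h'-h)+f\in\partial\Phi(h).\label{eq:step}
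\end{gather}
We will also use the following \emph{locality}. We have
$A_0^*A_0h=\sigma^2\big((-\mu^{-3}\ip v{b_i})_i,\,v\big)$. So if $h\in H_l$, then
$P_VW_0h\in H_l$, and the $\ell_2$-component of $W_0h$ vanishes at all $i>l+R/\mu$.
The map $\prox_{N^2/2}$ leaves the $V$-component unchanged and keeps zero entries
equal to zero.

Let $p_j\in\operatorname{span}\{a_j,a_{j+1}\}$ be determined by $\ip{p_j}{a_j}=1$ and
$\ip{p_j}{a_{j+1}}=e^{-\mu}$. Its norm $\Gamma$ does not depend on $j$. This vector
will be the direction of motion near $a_j$.

\begin{lemma}\label{lem:geometry}
\textbf{(Rigidity)} For small $\mu$ the following hold.

(i) $\Gamma^2=1+1/\rho+O(\mu)$, $\|p_{j+1}-p_j\|=O(\mu)$, and
$|\ip{p_j}{a_i}|\le w_i/w_j$ for all $i$.

(ii) Let $p\in H$ satisfy $\ip p{a_j}=1$, $|\ip p{a_i}|\le w_i/w_j$ for all $i$, and
$\|p\|\le\Gamma+\sqrt\mu$. Then $\|p-p_j\|=O(\mu^{1/4})$. The indices
$i\le j+(R+2)/\mu$ with $|\ip p{a_i}|=w_i/w_j$ form a subset of $\{j-1,j\}$ or of
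$\{j,j+1\}$, and $\ip p{a_i}>0$ for these indices.
\end{lemma}

\begin{proof}
As $c$ is smooth, the first and second differences of the sequence $(a_i)$ have norms
$O(\mu)$ and $O(\mu^2)$. The Gram matrix of $a_j$ and $a_j'=(a_{j+1}-a_j)/\mu$ is
$\operatorname{diag}(1,\rho)+O(\mu)$. Hence
\[
 p_j=\gamma_1a_j+\gamma_2a_j',\qquad\gamma_1=1+O(\mu),\qquad\gamma_2=-1/\rho+O(\mu),
\]
with coefficients independent of $j$. This gives the first two claims of (i).

For $p$ as in (ii) we have $\ip{p-p_j}{p_j}=\gamma_2\ip{p-p_j}{a_j'}\ge0$. Therefore
$\|p-p_j\|^2\le\|p\|^2-\Gamma^2=O(\sqrt\mu)$.

Now let $p$ be either such a vector or $p_j$ itself. Write $t=(i-j)\mu$ and
$P_i=e^t\ip p{a_i}$. We have
\[
 \ip{p_j}{a_i}=\gamma_1c(t)+\gamma_2\frac{c(t-\mu)-c(t)}{\mu}+O(\mu^5).
\]
The second differences of the vectors $e^ta_i$ are $O(\mu^2)$ for $|t|\le t_0$, and
$p=p_j+o(1)$. It follows that
\[
 P_i=\phi(t)+o(1)\quad(t\le R+2),\qquad
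 \frac{P_{i+1}-2P_i+P_{i-1}}{\mu^2}=\phi''(t)+o(1)\quad(|t|\le t_0,\ i\ge1).
\]
Thus $(P_i)$ is positive and strictly concave for $|t|\le t_0$. For all other $i$ with
$t\le R+2$ we have $|P_i|<1$, because $\sup_{|t|\ge t_0}|\phi(t)|<1$.

For $p=p_j$ we have $P_j=P_{j+1}=1$, and $P_i=0$ for $t>R+2$. This completes (i). In
(ii) the maximum $P_j=1$ of a strictly concave sequence can be shared only with one
neighbour.
\end{proof}

Suppose that $h=\sum_iu_ia_i+v$, where $u\ge0$ is supported in $\{j,j+1\}$ and
$u_j>0$. Put $\nu=N(h)w_j$ and
\[
 h^\sharp=\sum_iu_ia_i+\sigma^{-2}\nu P_Vp_j+\nu p_j .
\]
By \eqref{eq:sub} and Lemma \ref{lem:geometry}(i), $\nu p_j$ is a subgradient of
$\Phi$ at $h^\sharp-\nu p_j$. So \eqref{eq:step} gives
\begin{equation}\label{eq:steady}
 \T h^\sharp=h^\sharp-\nu p_j .
\end{equation}

\subsection{A slow orbit of the model}

We add a coordinate $s$, which will carry the true solution, and couple it weakly to
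the start of the chain. Let $d=W_0a_0^\sharp$. For small $\epsilon>0$ put
$\gamma=(1-\sqrt\epsilon)/2$, and define a positive semidefinite operator $Q$ on
$\R\oplus H$ by
\[
 \ip{Qz}{z}=\|A_0h\|^2+\gamma s^2+\gamma\big(s+\epsilon\ip dh\big)^2,\qquad z=(s,h).
\]
For small $\epsilon$ we have $\|Q\|<1$ and $\ip{Qz}z\ge s^2/4$. We set $N(z)=N(h)$.

\begin{proposition}\label{prop:orbit}
\textbf{(Slow orbit)} Choose $\mu$ and then $\epsilon$ small enough. Let $z^0=(-1,0)$
and $z^k=\prox_{N^2/2}((I-Q)z^{k-1})$. There is a constant $C$ such that, for all
$k\ge1$,
\[
 \|z^k\|\le Ck^{-\rho/2+\zeta},\qquad N(z^k)\le Ck^{-(1+\rho)/2+\zeta},\qquad
 z^k\in\R\oplus H_{C\log(k+1)} .
\]
The entries of the $\ell_2$-component of $z^k$ are nonnegative, and their sum is at
least $k^{-\rho/2-\zeta}/C$.
\end{proposition}

\begin{proof}
For $k\ge1$ write $z^k=(s_k,\gamma\epsilon h^k)$ and $h^k=\sum_iu_i^ka_i+v^k$. By
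homogeneity, $s_1=-\sqrt\epsilon$ and $h^1=\T a_0^\sharp$. For $k\ge2$,
\begin{gather*}
 s_k=\sqrt\epsilon\,s_{k-1}-\gamma^2\epsilon^2\ip d{h^{k-1}},\\
 h^k=\prox_{N^2/2}(W_0h^{k-1}+f^k),\qquad
 f^k=-\big(s_{k-1}+\gamma\epsilon^2\ip d{h^{k-1}}\big)d .
\end{gather*}
We put $h^0=a_0^\sharp$ and $f^1=0$, so that the formula for $h^k$ also holds for
$k=1$. Let $\Delta^k=h^{k-1}-h^k$ and $g^k=W_0\Delta^k+f^k$. By \eqref{eq:step},
$g^k\in\partial\Phi(h^k)$. We prove by induction that there are indices $j_k$ with
the following properties, where $\nu_k=N(h^k)w_{j_k}$ and $J_k=\max_{l\le k}j_l$.
\begin{itemize}
\item[(a)] $u^k\ge0$ is supported in $\{j_k,j_k+1\}$, $u^k_{j_k}>0$, and
$h^k\in H_{J_k+1}$.
\item[(b)] $\|g^k-\nu_kp_{j_k}\|\le\mu^{1/5}\nu_k$.
\item[(c)] $|s_k|\le\epsilon^{1/4}\nu_k$.
\item[(d)] $J_k\le j_k+1/\mu$.
\end{itemize}
For $k=1$ they hold with $j_1=0$ by \eqref{eq:steady}, provided that
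$\epsilon^{1/4}\le w_0^2$.

\emph{Step 1: consequences of (a)--(c).} Suppose that these hold at an index $l$. By
\eqref{eq:sub}, $\|v^l\|=O(\sigma^{-2}\nu_l)$. Since $\nu_l\le w_0^2\nl{u^l}$ and
$\sigma^{-2}w_0^2\le\mu^6$, we get
\begin{equation}\label{eq:shape}
\begin{gathered}
 h^l=\nl{u^l}\big(a_{j_l}+O(\mu)\big),\qquad N(h^l)=(1+O(\mu))\,w_{j_l}\|h^l\|,\\
 2\Phi(h^l)=(1+O(\mu))\,N(h^l)^2 .
\end{gathered}
\end{equation}
We have $\ip d{a_i}=\ip{a_0^\sharp}{a_i}=0$ for $i>1+R/\mu$, and $u_i^l\le\nu_l/w_i^2$
for every $i$. Hence $|\ip d{h^l}|\le C_\mu\nu_l$, where $C_\mu$ does not depend on
$l$ or $\epsilon$. If $\epsilon$ is small in terms of $\mu$, then (c) yields
\begin{equation}\label{eq:force}
 \|f^{l+1}\|\le\mu\nu_l/m,\qquad |s_{l+1}|\le\tfrac12\epsilon^{1/4}\nu_l .
\end{equation}

\emph{Step 2: the length of the next step.} Let $k\ge2$, and assume (a)--(d) at all
smaller indices. Put $l_0=\max\{1,k-m\}$ and $\nu=\nu_{l_0}$. For $l<k$ we have
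$\|\Delta^l\|\le2\|g^l-f^l\|$. Nonexpansiveness gives
$\|\Delta^k\|\le\|\Delta^{k-1}\|+\|f^k-f^{k-1}\|$. Thus
$\|\Delta^l\|=O(w_0^2)\|h^{l-1}\|$ for all $l\le k$. Since $mw_0^2=\mu^4$, it follows
that
\[
 \|h^l-h^{l_0}\|=O(\mu^4)\|h^{l_0}\|,\qquad
 \|u^l-u^{l_0}\|=O(\mu)\nl{u^{l_0}}\qquad(l_0\le l\le k).
\]
Let $j$ be the index of a largest entry of $u^{l_0}$. Then $u_j^l>0$ for
$l_0\le l\le k$. Hence $j\in\{j_l,j_l+1\}$ and $\nu_l=(1+O(\mu))\nu$ for $l_0\le l<k$.
Keeping only the entries $j_{l_0}$ and $j_{l_0}+1$ of $u^k$, we also see that
$N(h^k)w_j\ge(1-O(\mu))\nu$.

By \eqref{eq:force}, $\sum_{l_0<l\le k}\|f^l\|=O(\mu)\nu$. So $h^{k-1}$ and $h^k$ are
within $O(\mu)\nu$ of the corresponding points of the $\T$-orbit of $h^{l_0}$. If
$l_0=1$, this orbit continues that of $a_0^\sharp$, and its steps have length at most
$\Gamma\nu$. If $l_0=k-m$, apply Lemma \ref{lem:speed} with $x=h^{l_0}$ and
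$x'=(h^{l_0})^\sharp$. By \eqref{eq:steady}, the $m$th step has length at most
\[
 \Gamma\nu+O(m^{-1/2}\sigma^{-2}\nu)=(\Gamma+O(\mu))\nu .
\]
In both cases
\begin{equation}\label{eq:gk}
 \|g^k\|\le\|\Delta^k\|+\|f^k\|\le(\Gamma+O(\mu))\,N(h^k)w_j .
\end{equation}

\emph{Step 3: the support of the next iterate.} By (d),
$J_{k-1}+1\le j+2/\mu$. Locality, applied to $h^{k-1}$ and to $a_0^\sharp\in H_1$,
shows that $u_i^k=0$ for $i>j+(R+2)/\mu$ and that $P_Vh^k\in H_{J_{k-1}+1}$. By
\eqref{eq:sub} and \eqref{eq:gk}, Lemma \ref{lem:geometry}(ii) applies to
$p=g^k/(N(h^k)w_j)$. Moreover, $\ip p{a_i}=\operatorname{sign}(u_i^k)\,w_i/w_j$
whenever $u_i^k\ne0$. This proves (a), with $j_k\in\{j-1,j\}$. It also proves (b),
because $\|p-p_{j_k}\|=O(\mu^{1/4})$. Now $\nu_k=(1+O(\mu))\nu_{k-1}$, so (c) follows
from \eqref{eq:force}.

\emph{Step 4: the rate of decay.} Write $w=w_{j_k}$. Each of $g^{k-1}$, $g^k$ and
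$\Delta^k=W_0^{-1}(g^k-f^k)$ equals $\nu_k(p_{j_k}+o(1))$. By convexity,
$\Phi(h^{k-1})-\Phi(h^k)$ lies between $\ip{g^k}{\Delta^k}$ and
$\ip{g^{k-1}}{\Delta^k}$. Also
$\|h^{k-1}\|^2-\|h^k\|^2=2\ip{\Delta^k}{h^k}+\|\Delta^k\|^2$. With \eqref{eq:shape}
we obtain
\begin{equation}\label{eq:ratios}
 \frac{\|h^{k-1}\|^2}{\|h^k\|^2}=1+(2+o(1))w^2,\qquad
 \frac{\Phi(h^{k-1})}{\Phi(h^k)}=1+(2\Gamma^2+o(1))w^2 .
\end{equation}
Put $\vartheta_k=\|h^k\|^2/(2\Phi(h^k))$. Then \eqref{eq:shape}, \eqref{eq:ratios} and
Lemma \ref{lem:geometry}(i) give
\[
 \vartheta_k=(1+o(1))\,w_{j_k}^{-2},\qquad
 \vartheta_k-\vartheta_{k-1}=2/\rho+o(1).
\]
In particular $\vartheta_1<\dots<\vartheta_k$. So $\mu(j_l-j_k)\le o(1)$ for $l\le k$,
which proves (d) and completes the induction.

We now know that $\vartheta_k=\vartheta_1+(2/\rho+o(1))(k-1)$, and that
$\log(\|h^{k-1}\|/\|h^k\|)=(1+o(1))/\vartheta_k$. Fix $\mu$ small in terms of $\zeta$.
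Summation shows that, for a constant $C$ depending on $\mu$,
\[
 k^{-\rho/2-\zeta}/C\le\|h^k\|\le Ck^{-\rho/2+\zeta},\qquad
 k^{-1/2}/C\le w_{j_k}\le Ck^{-1/2}.
\]
Together with (a), (c) and \eqref{eq:shape}, this gives all assertions.
\end{proof}

\subsection{Construction of the operator}

We embed the model in $\ell_2$ and damp it on a time scale $n$. By that time its
error has been copied to a single coordinate, on which $A$ has size $T^{-1/2}$. The
error survives there for $T$ steps.

\begin{theorem}\label{thm:lower}
\textbf{(Lower bound for HV)} Let $\xd\ne0$ be sparse, $c_0\ge1$ and
$0<\theta<\theta_*$. For all $\delta\le\delta_0(\xd,c_0,\theta)$ and
$0<\alpha\le c_0\delta$ there is a compact injective $A:\ell_2\to\ell_2$ that
satisfies Assumption \ref{ass} with $\Omega=2$ and has the following property. For
the exact data $y^\delta=A\xd$ and every $0\le\beta\le\alpha$, the iterates
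\eqref{eq:HV} with $x^0=0$ satisfy
\[
 \|x^k-\xd\|\ge\delta^{1-\theta}\qquad\text{for all }0\le k\le\delta^{-\theta}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: parameters.} Take the model of Proposition \ref{prop:orbit}, with
$\zeta\in(0,0.01)$ so small that
\[
 \frac{1+\rho/3+4\zeta}{1+\rho+10\zeta}>\max\{\theta,2/3\}.
\]
This is possible because $|\rho-\rho_*|<\zeta$. Define real numbers $n,T,a,b,r$ by
\[
 \delta=n^{-1-\rho-10\zeta},\quad T=n^{1+\rho/3+4\zeta},\quad
 a=n^{-1/2-2\zeta},\quad b=aT^{-1/2},\quad r=n^{-\rho/2-2\zeta}.
\]
Then $n\le T=o(1/\delta)$ as $\delta\to0$, and
\begin{equation}\label{eq:param}
 T\ge\max\{\delta^{-\theta},\delta^{-2/3}\},\qquad \delta T=bnr\le r,\qquad
 b^2n^{1+4\zeta}=1/T .
\end{equation}
From now on constants depend on $\xd$, $c_0$ and the model. The symbol $\lesssim$
also hides powers of $\log n$.

\emph{Step 2: the operator.} Identify the $s$-axis with $\R\xd$, so that
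$z^0=-\xd/\|\xd\|$. On the orthogonal complement of $\xd$ in $\R^\I$ put $Q=\frac12I$.
There is $J\le C\log n$ such that $Z=\R^\I\oplus H_J$ contains $z^k$ for all $k\le T$.
Replace $Q$ by its compression to $Z$. This does not change these iterates, since
each of them minimizes its proximal problem over the whole space and hence over $Z$.
By homogeneity, the vectors $\bar z^k=\|\xd\|(1-1/n)^kz^k$ satisfy
\begin{equation}\label{eq:ref}
 \bar z^0=-\xd,\qquad
 \bar z^k=\prox_{N^2/2}\big((1-1/n)(I-Q)\bar z^{k-1}\big)\qquad(1\le k\le T).
\end{equation}
Let $\mathbf 1=(J+1)^{-1/2}\sum_{i\le J}(e_i,0)\in H_J$. By Proposition
\ref{prop:orbit},
\begin{equation}\label{eq:refbounds}
 \ip{\mathbf1}{\bar z^k}\ge0,\qquad
 \ip{\mathbf1}{\bar z^k}\gtrsim n^\zeta r\quad(1\le k\le n),\qquad
 \sum_{k\le T}\|\bar z^k\|\le Cn^{1+3\zeta}r .
\end{equation}

We embed $Z$ isometrically in $\ell_2$, keeping $\R^\I$ in place. Send $(e_i,0)$ to
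the normalized indicator of a block of $\lceil\mu^{-6}w_i^2/(2\alpha)\rceil$
coordinates. Send an orthonormal basis of $V\cap H_J$ to coordinate vectors. All these
coordinates are chosen distinct and outside $\I$. Then
\begin{equation}\label{eq:embed}
 N(z)\le\sqrt{2\alpha}\,\nl z\le N(z)+\sqrt{2\alpha\dim Z}\,\|z\|\qquad(z\in Z),
\end{equation}
and $N(\xd+z)=N(z)$. Let $e_*$ be an unused coordinate vector. On $Z\oplus\R e_*$ let
$A$ be the positive operator with
\[
 \|A(z+\xi e_*)\|^2=\Big(1-\frac1n\Big)\ip{Qz}z+\frac1n\|z\|^2
 +\big(a\ip{\mathbf1}z-T^{-1/2}\xi\big)^2 .
\]
On the orthogonal complement take any compact injective contraction. Then $A$ is
compact and injective, and $\|x_\I\|\le2\|Ax\|$. Since $\|Q\|$ is bounded away from
$1$, we have $\|A\|\le1$ for small $\delta$. So Assumption \ref{ass} holds with
$\Omega=2$.

\emph{Step 3: the iteration.} The space $Z\oplus\R e_*$ is invariant under $A^*A$ and
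under soft thresholding. Hence $x^k-\xd=\hat z^k+\xi_ke_*$ with $\hat z^k\in Z$, where
\begin{align}
 \xi_k&=\mathbb S_{\lambda_k}\big(q\,\xi_{k-1}+b\ip{\mathbf1}{\hat z^{k-1}}\big),
 \label{eq:xi}\\
 \hat z^k&=\prox_{F_k}\big(W_1\hat z^{k-1}+b\,\xi_{k-1}\mathbf1
 +2\beta(\xd+\hat z^{k-1})\big).\label{eq:zhat}
\end{align}
Here $q=1+2\beta-1/T\in[1-1/T,1]$, and on $Z$
\[
 W_1=(1-1/n)(I-Q)-a^2\ip{\mathbf1}{\cdot}\mathbf1,\qquad
 F_k(z)=\alpha\big(\nl{\xd+z}+|\xi_k|\big)^2 .
\]
For small $\delta$ we have $0\le W_1\le(1-1/n)I$. We apply \eqref{eq:apriori} and
\eqref{eq:Lambda} with $\kappa=1$, which is allowed because $\rho_*>1/2$. With
\eqref{eq:param} they give, for $k\le T$,
\begin{equation}\label{eq:fromupper}
 \|x^k\|\le C,\qquad\Lambda_k\le2\alpha MT+C\alpha^{1/3}\le C\delta T=Cbnr .
\end{equation}
By \eqref{eq:embed}, $F_k\ge N^2/2$ and
$(F_k-N^2/2)(\bar z^k)\lesssim\sqrt\delta\,N(\bar z^k)+\delta$. Also
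$\|\prox_{F_k}(0)\|\le C\delta$, because $F_k$ has a subgradient of norm at most
$C\delta$ at $0$.

\emph{Step 4: comparison with the model.} We show by induction that
$|\xi_k|\le bn^{1+4\zeta}r$ for $k\le T$. This holds for $\xi_0=0$. Assume it for all
indices below $k$. By \eqref{eq:param}, up to step $k$ the last two terms in the
argument of \eqref{eq:zhat} have norm at most $Cr/T$. Let
$\varepsilon_l=\|\hat z^l-\bar z^l\|$. Lemma \ref{lem:compare}, applied to
\eqref{eq:ref} and \eqref{eq:zhat}, gives
\[
 \varepsilon_l^2\le\big(\varepsilon_{l-1}+a^2\|\bar z^{l-1}\|+Cr/T\big)^2
 +2(F_l-N^2/2)(\bar z^l)\qquad(1\le l\le k).
\]
Since $\varepsilon_0=0$, it follows that, for $l\le\min\{k,n\log^2n\}$,
\begin{equation}\label{eq:early}
\begin{split}
 \varepsilon_l&\le a^2\sum_{i<l}\|\bar z^i\|+Cr
 +\Big(2\sum_{i=1}^l(F_i-N^2/2)(\bar z^i)\Big)^{1/2}\\
 &\lesssim r+\big(\sqrt\delta\,n^{(1-\rho)/2+\zeta}+n\delta\big)^{1/2}\lesssim r .
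\end{split}
\end{equation}
For later times we compare with $0$ instead. From \eqref{eq:zhat},
\[
 \|\hat z^l\|\le(1-1/n)\|\hat z^{l-1}\|+Cr/T,\qquad\text{so}\qquad
 \|\hat z^l\|\le Ce^{-l/n}+Cnr/T .
\]
Since $\|\bar z^l\|\le Ce^{-l/n}$, we get $\varepsilon_l\le Cnr/T$ for
$n\log^2n<l\le k$. Altogether, $\sum_{l\le k}\varepsilon_l\lesssim nr$. Thresholding
moves the argument in \eqref{eq:xi} by at most $\lambda_k$. So \eqref{eq:fromupper}
yields
\begin{equation}\label{eq:main}
 \Big|\xi_k-b\sum_{l<k}q^{k-1-l}\ip{\mathbf1}{\bar z^l}\Big|
 \le b\sum_{l<k}\varepsilon_l+\Lambda_k\lesssim bnr .
\end{equation}
By \eqref{eq:refbounds}, $|\xi_k|\lesssim bn^{1+3\zeta}r$. For small $\delta$ this
closes the induction.

\emph{Step 5: the error.} Let $\delta$ be small. For $1\le k\le n$,
\eqref{eq:refbounds} and \eqref{eq:early} give
$\|\hat z^k\|\ge\ip{\mathbf1}{\bar z^k}-\varepsilon_k\ge r\ge\delta T$. For
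$n<k\le T$, all terms of the sum in \eqref{eq:main} are nonnegative, and
$q^{k-1-l}\ge1/4$. By \eqref{eq:refbounds} this sum is $\gtrsim n^{1+\zeta}r$, and so
$\xi_k\ge bnr=\delta T$. The case $k=0$ is clear. Hence
$\|x^k-\xd\|\ge\delta T\ge\delta^{1-\theta}$ for all $k\le T$, and
$T\ge\delta^{-\theta}$.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together determine the exponent.

\begin{corollary}\label{cor}
\textbf{(Iteration exponent)} Fix a sparse $\xd\ne0$, $\Omega\ge2$, $0\le\eta\le1$ and
a rule $\alpha(\delta)\in[\delta/c_0,c_0\delta]$. Let $C\ge C_*$. Consider the first
index $k$ at which the HV iteration with $x^0=0$ has $\|x^k-\xd\|\le C\delta$. Let
$K(\delta)$ be its supremum over all operators satisfying Assumption \ref{ass} and all
data with $\|y^\delta-A\xd\|\le\delta$. Then
\[
 \lim_{\delta\to0}\frac{\log K(\delta)}{\log(1/\delta)}=\theta_*>\frac23 .
\]
\end{corollary}

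\begin{remark}
If $|\I|\ge2$, the condition $\alpha=O(\delta)$ in Theorem \ref{thm:lower} is
necessary for the iterates to stay within $O(\delta)$ of $\xd$ on the whole class.
Indeed, take $A=I$ and exact data. If $x^{k-1}$ and $x^k$ are within $O(\delta)$ of
$\xd$, then for $i\in\I$
\[
 |\xd_i|-|x_i^k|=2\alpha\nl{x^k}-2\beta|x_i^{k-1}|
 \ge2\alpha\big(M-|\xd_i|-O(\delta)\big),
\]
which forces $\alpha=O(\delta)$. So no other a priori rule lowers the exponent.
\end{remark}

\begin{remark}
The loss is caused by the square and not by nonconvexity, since Theorem
\ref{thm:lower} includes $\beta=0$. A warm start avoids it. Run ISTA for
$O(\delta^{-2/3})$ steps, as in Theorem \ref{thm:ista}, and then switch to HV with
$\alpha\sim\delta$. Lemma \ref{lem:descent} does not use the starting point, so all
later iterates have error $O(\delta)$.
\end{remark}

\section{Conclusion}\label{sec5}

Under the source condition of \cite{LD25} with a uniform bound, $\|A\|\le1$ and
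$\alpha\sim\delta$, the HV algorithm with unit step size and $x^0=0$ attains the error
$O(\delta)$ for all $0\le\eta\le1$. In the worst case it needs
$\delta^{-\theta_*+o(1)}$ iterations, while ISTA needs only a number of order
$\delta^{-2/3}$. The exponent $\theta_*$ is characterized exactly by Definition
\ref{def:profile} and lies between $0.720$ and $0.737$, but we have no closed form for
it. Our examples change with $\delta$. We do not know whether one fixed operator can
attain the exponent $\theta_*$.

\end{document}
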